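# Strong Uncontrollability Is Local in Networks of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A connected network is strongly uncontrollable if its Laplacian has distinct eigenvalues and yet no set of leaders sharing one input controls it. We characterize this property in networks of bounded degree. A connected graph with simple spectrum and maximum degree at most $\Delta$ is strongly uncontrollable if and only if it contains one of finitely many motifs, each formed by the edges that meet a set of at most $4\Delta^3$ nodes. The same holds for the adjacency and signless Laplacian matrices. For the Laplacian, no bound independent of $\Delta$ is possible. The proof combines a recent theorem of Wu and Yang on permanents with the arithmetic of the spectrum. We also show that no tree is strongly uncontrollable for the Laplacian, and we prove Aguilar's conjecture on the adjacency matrix for all graphs whose girth exceeds an absolute constant. Finally, we give a strongly uncontrollable graph for the signless Laplacian and prove that twin graphs exist in every order $n\ge7$.

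## I. Introduction

Consider the consensus dynamics $\dot x=-Lx+bu$ on a connected graph, where the binary vector $b$ marks the leaders and all leaders receive the same signal $u$. Symmetries and equitable partitions explain why many particular leader sets fail to control the network [1], and a repeated eigenvalue of $L$ makes all of them fail. Aguilar and Gharesifard [2] found that all leader sets can fail even when the eigenvalues are distinct. Such graphs are called *strongly uncontrollable*.

Aguilar [3] asked which structures cause this behavior. He gave a sufficient condition, in which all but one or two nodes come in twin pairs and the quotient graph has a suitable almost equitable partition. His computations showed that every example on at most twelve nodes has at least three twin pairs. He conjectured that no example exists for the adjacency matrix and, having found none for the signless Laplacian, suggested that the phenomenon may be confined to consensus dynamics. The recent survey [4] reports the same sufficient condition. To our knowledge, no structural characterization has been published.

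Our main result, Theorem IV.1, is a necessary and sufficient condition. In a graph of maximum degree at most $\Delta$, strong uncontrollability is always caused by the edges meeting a set of at most $4\Delta^3$ nodes, however large the graph is. That set supports at least three eigenvectors with integer eigenvalues, the general counterpart of the three twin pairs seen in [3]. For fixed $\Delta$, and given that the spectrum is simple, a search through $2^n$ leader sets is thus replaced by a local test taking linear time. Theorem IV.2 shows that the dependence on the degree cannot be removed for the Laplacian.

We also obtain the following results, none of which restricts the degrees.

- The adjacency conjecture of [3] holds for all graphs whose girth exceeds an absolute constant, including all trees (Theorem V.1). We do not settle it for general graphs.
- No tree is strongly uncontrollable for the Laplacian (Theorem V.2).
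- A graph on 19 nodes is strongly uncontrollable for the signless Laplacian (Theorem VI.1).
- Twin graphs exist for all $n\ge7$, as conjectured in [3] (Theorem VI.2).

Strong uncontrollability means that the hyperplanes orthogonal to the eigenvectors cover the cube $\{0,1\}^n$. Minimal covers of the cube were studied by Linial and Radhakrishnan [5] and Saxton [6]. Our main external tool is the proof by Wu and Yang [7] of Saxton's conjecture on permanents, which forces a minimal cover involving $m$ coordinates to have more than $m/2$ hyperplanes. Algebraically conjugate eigenvectors cover the same points of the cube, a fact familiar from the theory of main eigenvalues [8]. Comparing these two facts shows that a minimal obstruction must consist mostly of integer and quadratic eigenvalues, and a bounded interval contains only finitely many of those. The related problem for inputs in $\{\pm1\}^n$ was studied by Akbari, Kumar, Mohar and Pragada [9], who showed that all but a vanishing fraction of the distinct adjacency eigenvalues can be excited.

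Section II collects notation and tools. Section III studies minimal obstructions, and Section IV proves the characterization. Section V treats trees and graphs of large girth, and Section VI gives the two constructions. A technical lemma is proved in the Appendix.

## II. Preliminaries

### A. Notation

Graphs are finite and simple. For $G=(V,E)$ with $n=|V|\ge2$, let $A$ and $D$ be the adjacency and degree matrices, and put $L=D-A$ and $Q=D+A$. Throughout, $M$ denotes one of $L$, $A$ and $Q$. We write $e_v$ for a standard basis vector and $\xi_C$ for the characteristic vector of $C\subseteq V$. To *join* two vertex sets is to add all edges between them.

By the Popov–Belevitch–Hautus (PBH) test, $(M,b)$ is controllable if and only if $b$ is orthogonal to no eigenvector of $M$. In particular, a path is controllable from an end vertex.

**Definition II.1.** A graph $G$ is *$M$-strongly uncontrollable* if it is connected, $M(G)$ has simple spectrum, and $(M,b)$ is uncontrollable for all $b\in\{0,1\}^n$.

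Vertices $u,v$ are *twins* if they have the same neighbors outside $\{u,v\}$. Then $e_u-e_v$ is an eigenvector, called a *Faria vector*. Its eigenvalue is $\deg u+A_{uv}$ for $L$, $-A_{uv}$ for $A$, and $\deg u-A_{uv}$ for $Q$.

If $G$ is connected, then $M$ has a positive eigenvector: the all ones vector for $L$, and the Perron vector for $A$ and $Q$. If all degrees are at most $\Delta$, the spectra of $L$ and $Q$ lie in $[0,2\Delta]$, and that of $A$ lies in $[-\Delta,\Delta]$.

### B. Conjugate eigenvalues

Suppose that $M$ has simple spectrum. A *factor* is a monic irreducible divisor in $\mathbb Z[x]$ of its characteristic polynomial. For each factor $f$, fix a root $\lambda$ and a corresponding eigenvector $y_f$ with entries in $\mathbb Q(\lambda)$.

**Lemma II.1.** *All eigenvectors belonging to roots of $f$ have the same support and are orthogonal to the same binary vectors.*

*Proof.* The embeddings of $\mathbb Q(\lambda)$ into $\mathbb R$ send $y_f$ to eigenvectors for all the roots of $f$. They preserve the relation $\langle y_f,b\rangle=0$ for every rational $b$, including $b=e_v$. ∎

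**Lemma II.2.** *Let $c$ and $R\ge1$ be integers. At most $\frac43R^3+\frac16R$ monic irreducible integer quadratics have both roots in $[c-R,c+R]$.*

*Proof.* We may take $c=0$. The quadratic is determined by the sum $s$ of its roots and its discriminant $\delta$. With $j=2R-|s|$ we have $j\ge1$, $0<\delta<j^2$ and $\delta\equiv j^2\pmod4$. This leaves at most $j^2/4$ values of $\delta$. Summing over $s$ gives $R^2+\frac12\sum_{j=1}^{2R-1}j^2=\frac43R^3+\frac16R$. ∎

### C. Avoiding hyperplanes

We use the case $c_j=p_i=1$ of [7, Theorem 1.2 and Proposition 1.4].

**Theorem II.1** (Wu and Yang [7]). *Let $\ell_1,\dots,\ell_r$ be real linear forms such that, for each $k$, any $k$ of them together involve at least $2k-1$ variables. Then for all real $\theta_1,\dots,\theta_r$ there is a binary vector $b$ with $\ell_i(b)\ne\theta_i$ for every $i$.*

## III. Cores

In this section $G$ is connected and $M$ has simple spectrum. For a set $\mathcal F$ of factors, let $U(\mathcal F)$ be the union of the supports of the vectors $y_f$, $f\in\mathcal F$.

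**Definition III.1.** A set $\mathcal F$ of factors is *blocking* if each binary vector is orthogonal to $y_f$ for some $f\in\mathcal F$. A *core* is a blocking set that is minimal under inclusion.

By Lemma II.1 and the PBH test, $G$ is $M$-strongly uncontrollable exactly when it has a core.

Given a core $\mathcal F$, put $U=U(\mathcal F)$, $m=|U|$ and $r=|\mathcal F|$, and let $r_d$ be the number of members of degree $d$. Let $W$ be the span of all eigenvectors belonging to roots of members of $\mathcal F$. Lemma II.1 gives $W\subseteq\mathbb R^U$. Let $Z$ be the orthogonal complement of $W$ in $\mathbb R^U$.

**Theorem III.1.** *Every core satisfies $\dim Z\ge1$ and*

$$m\le 2r-2,\tag{1}$$

$$r_1\ge 2+\dim Z+\sum_{d\ge3}(d-2)\,r_d.\tag{2}$$

*The factor of the positive eigenvector belongs to no core. In particular, every core contains at least three linear factors.*

*Proof.* Inequality (1) holds for minimal covers of the cube in general. We derive it from Theorem II.1 by the deficiency argument used for minimal unsatisfiable formulas [10].

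Choose $\mathcal S\subseteq\mathcal F$ maximizing $2|\mathcal S|-|U(\mathcal S)|$. Since $\mathcal F$ is blocking, Theorem II.1 shows that the maximum is at least 2. By maximality,

$$|U(\mathcal T)\setminus U(\mathcal S)|\ge2|\mathcal T|\qquad\text{for all }\mathcal T\subseteq\mathcal F\setminus\mathcal S.\tag{3}$$

Suppose that $\mathcal S\ne\mathcal F$. Then $\mathcal S$ is not blocking, so we can choose the entries of $b$ on $U(\mathcal S)$ to make $\langle y_f,b\rangle\neq0$ for all $f\in\mathcal S$. For $f\in\mathcal F\setminus\mathcal S$, the quantity $\langle y_f,b\rangle$ is now an affine function of the remaining entries. By (3) and Theorem II.1, these entries can be chosen so that none of the functions vanishes. This contradicts the blocking property. Hence $\mathcal S=\mathcal F$, which gives (1).

The positive eigenvector is orthogonal to no binary vector except $0$, and $0$ is orthogonal to every eigenvector. Its factor therefore lies in no core. Its restriction to $U$ is then a nonzero element of $Z$. Finally, substituting $m=\dim Z+\sum_d d\,r_d$ into (1) gives (2). ∎

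**Example III.1.** Take a 4-cycle with opposite vertices $u$ and $v$. Attach a triangle at $u$ and two leaves at $v$. This is the eight-vertex $L$-strongly uncontrollable graph displayed in [3]. Its characteristic polynomial is

$$x(x-1)(x-2)(x-3)(x^2-5x+2)(x^2-7x+8).$$

The eigenvalues $1,2,3$ come from the three twin pairs. The five factors other than $x$ form a core, and equality holds in (1) and (2). □

## IV. A Local Characterization

For $U\subseteq V$, let $G\langle U\rangle$ be the subgraph formed by the edges with at least one end in $U$. We call this subgraph, with $U$ marked, a *motif* of *size* $|U|$.

The columns of $M(G)$ indexed by $U$ are determined by the motif. Hence a vector supported in $U$ is an eigenvector of $M(G)$ if and only if it is an eigenvector of $M(G\langle U\rangle)$.

**Definition IV.1.** The motif $G\langle U\rangle$ is *blocking* if each $b\in\{0,1\}^U$ is orthogonal to an eigenvector of $M(G\langle U\rangle)$ supported in $U$.

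This property does not depend on the rest of the network.

**Theorem IV.1.** *Let $M\in\{L,A,Q\}$, and let $G$ be a connected graph of maximum degree at most $\Delta$ such that $M(G)$ has simple spectrum. Then $G$ is $M$-strongly uncontrollable if and only if it contains a connected blocking motif $G\langle U\rangle$ with*

$$|U|\le4\Delta^3 .$$

*In that case $U$ can be chosen to support three integer eigenvectors with distinct integer eigenvalues.*

*Proof.* A blocking motif makes every pair $(M,b)$ uncontrollable by the PBH test. Conversely, suppose that $G$ has a core $\mathcal F$, and put $U=U(\mathcal F)$. Then $G\langle U\rangle$ is blocking, and Theorem III.1 supplies the three eigenvectors.

The spectrum lies in an interval of length $2\Delta$ with integer endpoints. One endpoint can be an eigenvalue only for the positive eigenvector, so $r_1\le2\Delta$. By (2), at most $r_1-3$ members of $\mathcal F$ have degree greater than two. Thus (1) and Lemma II.2 give

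$$|U|\le 2(2r_1-3+r_2)-2\le\tfrac83\Delta^3+\tfrac{25}3\Delta-8\le4\Delta^3 ,$$

where the last inequality holds for every positive integer $\Delta$.

It remains to prove connectedness. For $f\in\mathcal F$, the restriction of $y_f$ to a component of $G\langle U\rangle$ is either zero or an eigenvector of $M(G)$ with the same eigenvalue. Since the spectrum is simple, $y_f$ is supported in one component. If there were several components, $\mathcal F$ would split into two proper subsets with disjoint supports. Neither subset is blocking. Combining a binary vector that avoids the first with one that avoids the second would show that $\mathcal F$ is not blocking either. ∎

**Corollary IV.1.** *Fix $\Delta$ and $M$. Among connected graphs with maximum degree at most $\Delta$ and simple $M$-spectrum, $M$-strong uncontrollability is equivalent to containing a motif from a fixed finite list. It can be decided for such graphs in time $O(n)$.*

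*Proof.* There are finitely many motifs of size at most $4\Delta^3$ and maximum degree at most $\Delta$. Each vertex lies in a bounded number of connected ones, and each of these is compared with the list. ∎

**Remark IV.1.** The uncontrollability of all leader sets survives every modification of the network that leaves the motif intact. The test in Corollary IV.1 only decides whether a controlling leader set exists. It does not construct one.

We now show that the size of the motif must be allowed to grow with the degree. Let $\overline P_s$ be the complement of the path $1,2,\dots,s$. To *attach* $\overline P_s$ at a vertex $v$ is to add a disjoint copy of it together with the edge $\{v,1\}$. The next lemma is proved in the Appendix.

**Lemma IV.1.** *Let $G$ be connected, and let $G_s$ be obtained by attaching $\overline P_s$ at $v$. The following hold for all sufficiently large $s$.*

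1. *If $\lambda\ne0$ is an eigenvalue of $L(G)$, then $\ker(L(G_s)-\lambda I)$ consists of the vectors in $\ker(L(G)-\lambda I)$ that vanish at $v$, extended by zero.*
2. *Every other eigenvalue of $L(G_s)$ is simple.*

**Theorem IV.2.** *For every $k\ge1$ there is an $L$-strongly uncontrollable graph in which all blocking motifs have size at least $8k$.*

*Proof.* Take disjoint pairs of vertices $X_1,\dots,X_k,Y_1,\dots,Y_k$. Make $Y_1\cup\dots\cup Y_k$ a clique, and join $X_i$ to $Y_j$ when $i+j\le k$. For every $(i,j)$ add a new vertex adjacent to $X_i\cup Y_j$. For every $i$ add $4i-2$ further vertices adjacent to $X_i\cup Y_i$. Call all these new vertices *connectors*.

Build a second, primed copy in the same way, with $4i-1$ in place of $4i-2$. Join $X_i$ to $X_i'$ and $Y_i$ to $Y_i'$ for each $i$. This gives a connected graph $G_0$.

The vertices in $X_i$ have degree $3k+2i$, and those in $Y_i$ have degree $5k+2i-1$. The corresponding Faria eigenvalues are $3k+2i$ and $5k+2i$. In the primed copy these numbers increase by one. Put $z=\sum_i(\xi_{Y_i}-\xi_{X_i})$ and define $z'$ likewise. Then

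$$Lz=5kz-2z',\qquad Lz'=-2z+(5k+1)z'.$$

So $\operatorname{span}\{z,z'\}$ contains two eigenvectors with eigenvalues $5k+(1\pm\sqrt{17})/2$, each having $8k$ nonzero entries.

Let $W_0$ be spanned by $z$, $z'$ and the $4k$ Faria vectors of the pairs. The eigenvalues of $L$ on $W_0$ are distinct. A binary vector orthogonal to none of these Faria vectors has exactly one 1 in each pair, so it is orthogonal to $z$ and $z'$. Thus every binary vector is orthogonal to an eigenvector in $W_0$.

An eigenvector that vanishes on all connectors is orthogonal to every $\xi_{X_i}+\xi_{Y_j}$ and every $\xi_{X_i'}+\xi_{Y_j'}$, by the equations at the connectors. It therefore lies in $W_0$.

Now attach a graph $\overline P_s$ at each connector in turn, each time taking $s\ge24k$ large enough for Lemma IV.1. Call the result $G$. The eigenvectors in $W_0$ survive. A multiple eigenvalue of $L(G)$ would come from eigenvectors of $G_0$ vanishing on all connectors. These lie in $W_0$, so there is no multiple eigenvalue. Hence $G$ is $L$-strongly uncontrollable.

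Let $y\notin W_0$ be an eigenvector of $L(G)$ with eigenvalue $\lambda$. If $y$ vanished on every attached graph, it would also vanish on the connectors and would lie in $W_0$. So $y$ is nonzero on some copy of $\overline P_s$. Let $\gamma$ be the sum of its entries on that copy. There we have

$$y_{j-1}+(s-\lambda-2)y_j+y_{j+1}=\gamma\qquad(2\le j\le s-1).$$

Three consecutive zeros would force $\gamma=0$, and then $y$ would vanish on the whole copy. Thus $y$ has at least $\lfloor s/3\rfloor\ge8k$ nonzero entries.

Consequently, the only eigenvectors with smaller support are multiples of the $4k$ Faria vectors. These have disjoint supports, so some binary vector is orthogonal to none of them. ∎

## V. Trees and Graphs of Large Girth

### A. The adjacency matrix

For $M=A$, the size of a core is bounded in terms of its own density. Let $\sigma(f)$ be the sum of the squares of the roots of $f$. The spaces $W$ and $Z$ are invariant under the adjacency matrix of the induced subgraph $G[U]$. Let $\sigma_Z$ be the sum of the squares of its eigenvalues on $Z$. Taking the trace of its square gives

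$$2|E(G[U])|=\sum_{f\in\mathcal F}\sigma(f)+\sigma_Z.\tag{4}$$

**Lemma V.1.** *Let $\mathcal F$ be a core for $A$, and suppose that $G[U]$ has average degree at most $a$, where $a\ge1$. Then $m=O(a^{3/2})$, with an absolute implied constant. If $G$ has no 4-cycle, then $m\le m_0$ for an absolute constant $m_0$.*

*Proof.* By (1) and (4), $\sum_f\sigma(f)<2ar$. Hence at least $r/2$ members satisfy $\sigma(f)\le4a$. By Lemma II.2, only $O(a^{3/2})$ of them have degree at most two. By (2), fewer than $r_1$ have larger degree.

The squares of $r_1$ distinct integers sum to at least $r_1(r_1^2-1)/12$, so $r_1=O((ar)^{1/3})$. Therefore $r=O(a^{3/2}+(ar)^{1/3})$, which gives $m<2r=O(a^{3/2})$. If there is no 4-cycle, we may take $a=1+\sqrt m$ by [11]. Then $m=O(m^{3/4})$, so $m$ is bounded. ∎

**Theorem V.1.** *Let $G$ be a connected graph with simple adjacency spectrum and no cycle of length at most $g_0$, where $g_0$ is an absolute constant. Then $(A,b)$ is controllable for some binary $b$. In particular, no tree is $A$-strongly uncontrollable.*

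*Proof.* Take $g_0=\max\{4,2m_0\}$ and suppose that there is a core. A cycle in $G\langle U\rangle$ has length at most $2m\le g_0$, so $G\langle U\rangle$ is a forest. Thus $G[U]$ is a forest, say with $c$ components, and a vertex outside $U$ has at most one neighbor in each component. Let $\rho$ be the spectral radius of $G[U]$. Since $r_1\ge3$, we have $\rho\ge1$. Equations (1) and (4) give

$$\sum_{f\in\mathcal F}\bigl(4-\sigma(f)\bigr)\ge4+2c+\sigma_Z.\tag{5}$$

If $f$ has degree $d\ge2$, the arithmetic–geometric mean inequality shows that the integer $\sigma(f)$ exceeds $d$. For a quadratic, $\sigma(f)=(s^2+\delta)/2$ in the notation of Lemma II.2. It follows that the only factors with $\sigma(f)<4$ are $x$, $x\pm1$ and $x^2\pm x-1$. The only quadratic factor with $\sigma(f)\in\{4,5\}$ is $x^2-2$. In particular, the left side of (5) is at most $4+3+3+1+1=12$.

*Case 1: $U\ne V$.* Choose a component $T$ of $G[U]$ with spectral radius $\rho$. Choose a vertex $v\notin U$ with a neighbor $u$ in $T$. The tree $T$ has nowhere-zero eigenvectors for $\rho$ and $-\rho$. Their extensions by zero fail the eigenvalue equation at $v$, so they do not lie in $W$. Projecting them onto $Z$ gives $\sigma_Z\ge2\rho^2$.

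Also $c\ge2$. Otherwise $u$ would be the only neighbor of $v$ in $U$, and every $y_f$ with $f\in\mathcal F$ would vanish at $u$.

Now (5) gives $\rho^2\le2$. This excludes the factors $x^2\pm x-1$, so the left side of (5) is at most 10. Hence $\rho=1$ and $c=2$. As $G[U]$ has three distinct eigenvalues, it is $K_1\cup K_2$. This contradicts $m\ge r_1+\dim Z\ge4$.

*Case 2: $U=V$.* Here $G$ is a tree. It is not a path, and it is not $K_{1,3}$, which has a repeated eigenvalue. So it properly contains $K_{1,3}$, and $\rho^2>3$.

Let $p$ and $p^-$ be the minimal polynomials of $\rho$ and $-\rho$. We know that $p\notin\mathcal F$. If also $p^-\notin\mathcal F$, then $\sigma_Z\ge2\rho^2>6$, contradicting (5). Hence $p^-\in\mathcal F$. Since $\sigma(p^-)=\sigma(p)$, inequality (5) gives

$$12+4-\sigma(p)\ge6+\sigma(p).$$

Thus $3<\rho^2\le\sigma(p)\le5$, which excludes $\deg p=2$. If $\deg p\ge3$, then $\dim Z\ge3$, and (2) gives $r_1\ge6$. This is impossible because $[-\sqrt5,\sqrt5]$ contains only five integers. Therefore $\rho=2$.

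By Smith's classification [12], a tree of spectral radius 2 either has two disjoint pairs of twin leaves, or consists of a center with three pendant paths of orders $(2,2,2)$, $(1,3,3)$ or $(1,2,5)$. Two pairs of twin leaves make $0$ a multiple eigenvalue. For $(2,2,2)$ and $(1,3,3)$, the three paths share an eigenvalue, which is then multiple.

For $(1,2,5)$, an eigenvector vanishing at the end of the longest path vanishes on that path and at the center. Its eigenvalue would then be common to $P_1$ and $P_2$, and there is no such eigenvalue. This tree is therefore controllable from a leaf, a contradiction. ∎

### B. The Laplacian matrix

We use two classical facts. In a tree, a Laplacian eigenvector with an integer eigenvalue greater than 1 has no zero entry [13]. If a monic irreducible integer polynomial $f\ne x-1$ has only positive roots, then their sum $\operatorname{tr}f$ is at least $\frac32\deg f$ [14].

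**Theorem V.2.** *No tree is $L$-strongly uncontrollable.*

*Proof.* Suppose that a tree $G$ has a core. Since $r_1\ge3$, the first fact gives $U=V$. Let $\tau$ be the sum of the eigenvalues that are not roots of members of $\mathcal F$. As $\operatorname{tr}L=2n-2$,

$$\sum_{f\in\mathcal F}(4-\operatorname{tr}f)=6+2(2r-2-n)+\tau.\tag{6}$$

By the second fact, the possible factors of trace at most 4, other than $x$, are:

- $x-1$, $x-2$, $x-3$ and $x^2-3x+1$, of trace less than 4;
- $x-4$, $x^2-4x+1$ and $x^2-4x+2$, of trace 4.

The left side of (6) is therefore at most 7. With (1), this forces $n=2r-2$, $x-1\in\mathcal F$ and $\tau\le1$. Every factor other than $x$ and $x-1$ has trace at least 2, so $\tau=0$. Thus $\mathcal F$ contains every factor except $x$, and both sides of (6) equal 6.

Since $G$ is neither a path nor $K_{1,3}$, its largest Laplacian eigenvalue exceeds 4. By (6), $\mathcal F$ then consists of all four factors of trace less than 4, exactly one factor of trace 5, and at most three of trace 4. Hence $5\le r\le8$ and $8\le n\le14$.

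By the matrix-tree theorem, the product of the nonzero eigenvalues is $n$. So $6$ divides $n$, which gives $n=12$ and $r=7$. The product formula and a count of degrees identify the last three factors as $x^2-4x+1$, $x^2-4x+2$ and $x^2-5x+1$. It follows that $\operatorname{tr}L^2=70$ and $\operatorname{tr}L^3=256$.

The degrees $d_v$ of a tree satisfy

$$\operatorname{tr}L^2=\sum_v(d_v^2+d_v),\qquad \operatorname{tr}L^3=\sum_v(d_v^3+3d_v^2).$$

Hence $\sum d_v=22$, $\sum d_v^2=48$ and $\sum d_v^3=112$. This gives $\sum_v(d_v-1)(d_v-2)(d_v-3)=-6$, although every term is nonnegative. ∎

## VI. Two Constructions

### A. The signless Laplacian

**Theorem VI.1.** *There is a $Q$-strongly uncontrollable graph on 19 vertices.*

*Proof.* Take pairs $C_1,\dots,C_4$, put an edge inside $C_1$ and inside $C_3$, and join $C_2$ to $C_3\cup C_4$. Take a primed copy, and join $C_i$ to $C_i'$ for each $i$. Add two vertices $u_1,u_2$, each adjacent to $C_2\cup C_4\cup C_2'\cup C_4'$. Finally, add a vertex adjacent to $u_2$ and to all eight primed vertices. The resulting graph is connected.

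The eight pairs are twins, with Faria eigenvalues $2,3,\dots,9$. For $z=\xi_{C_1}+\xi_{C_2}-\xi_{C_3}-\xi_{C_4}$ and its primed copy $z'$,

$$Qz=4z+2z',\qquad Qz'=2z+5z'.$$

A binary vector that splits all eight pairs is orthogonal to $z$ and $z'$. Every other binary vector is orthogonal to a Faria vector. So all pairs $(Q,b)$ are uncontrollable.

Expanding the determinant of the quotient on the eleven cells gives

$$\det(xI-Q)=(x^2-9x+16)\,P(x-8)\prod_{j=2}^9(x-j),$$

where

$$P(y)=y^9+3y^8-55y^7-223y^6+298y^5+1708y^4-104y^3-3132y^2+64y+640.$$

The signs of $P$ are as follows.

| $y$ | $-6$ | $-5$ | $-4$ | $-3$ | $-\frac52$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ | $+\infty$ |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| sign | − | + | + | − | + | − | − | + | − | + | − | + |

There are nine sign changes. Hence $P$ has nine simple roots, none in $\{-6,\dots,1\}$ and none in $(-2,-1)$. The irreducible quadratic $x^2-9x+16$ has a root in $(6,7)$, so it is coprime to $P(x-8)$. The spectrum of $Q$ is therefore simple. ∎

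### B. Twin graphs

Following [3], a *twin graph* has simple Laplacian spectrum and $\lfloor(n-1)/2\rfloor$ twin pairs. Such a graph needs at least that many leaders even when the leaders have independent inputs.

**Theorem VI.2.** *A twin graph on $n$ vertices exists for every $n\ge7$.*

*Proof.* Let $t\ge3$ and $k=\lfloor t/2\rfloor$. Let $T$ be the antiregular graph on $\{1,\dots,t\}$, in which distinct vertices $i,j$ are adjacent when $i+j>t$. Vertex $k$ has degree $k$, and the other degrees are $1,\dots,t-1$. Repeated use of the formula for the spectrum of a join gives two standard facts (see [15], [16]). The spectrum of $L(T)$ is $\{0,\dots,t\}\setminus\{\lceil t/2\rceil\}$, and no eigenvector vanishes at $k$.

Replace each vertex $i$ by a pair $C_i$ of nonadjacent twins, and add a vertex $v$ adjacent to $C_k$. The resulting connected graph $G$ has Faria eigenvalues $2,4,\dots,2(t-1)$ and $2k+1$.

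The orthogonal complement of these Faria vectors consists of the vectors with a common value $y_i$ on each $C_i$ and a value $\eta$ at $v$. On this space the equations for an eigenvalue $\lambda\ne0$ are

$$(\lambda I-2L(T))y=(y_k-\eta)e_k,\qquad \lambda\eta=-2(y_k-\eta).$$

If $y_k=\eta$, then $\eta=0$ and $y=0$. So $\lambda$ is simple on this space. Moreover, $e_k$ lies in the range of $\lambda I-2L(T)$, which forces that matrix to be invertible. We obtain

$$e_k^T(\lambda I-2L(T))^{-1}e_k+2/\lambda=1.\tag{7}$$

Only two Faria eigenvalues lie outside the spectrum of $2L(T)$, and neither satisfies (7).

- For $\lambda=2\lceil t/2\rceil$, the first term of (7) is less than $1/2$ and the second is at most $1/2$.
- For $\lambda=2k+1$, the matrix $\lambda I-2L(T)$ is its own inverse modulo 4. The left side of (7) has odd denominator and is congruent to $(\lambda-2k)+2=3$ modulo 4.

Thus $G$ is a twin graph on $2t+1$ vertices. Its complement is connected, so $2t+1$ is not an eigenvalue of $L(G)$. Add a vertex adjacent to all others, as in [3]. This raises each nonzero eigenvalue by one and adds the new eigenvalue $2t+2$. The result is a twin graph on $2t+2$ vertices. ∎

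## VII. Conclusion

In networks of bounded degree, strong uncontrollability is determined by finitely many local motifs, and it always involves at least three integer eigenvalues. It also occurs for the signless Laplacian, so it is not confined to consensus dynamics. Three questions remain open: the correct order of growth of the motif size in $\Delta$, whether every strongly uncontrollable graph contains twins, and the adjacency conjecture of [3] for graphs with short cycles.

## Appendix: Proof of Lemma IV.1

Write $L(G_s)=L_0+ww^T$, where $L_0=L(G)\oplus L(\overline P_s)$ and $w=e_v-e_1$. The matrix $L(\overline P_s)$ has the same eigenvectors as the Laplacian of the path, and none of them vanishes at vertex 1. Its eigenvalues are $0$ and $s-1$ distinct numbers in $(s-4,s)$. Take $s$ large enough that these numbers exceed all eigenvalues of $L(G)$.

A multiple eigenvalue of $L(G_s)$ has an eigenvector orthogonal to $w$, which is then an eigenvector of $L_0$. If the eigenvalue were not in the spectrum of $L(G)$, this vector would be supported on $\overline P_s$ and vanish at vertex 1, which is impossible. The eigenvalue $0$ is simple because $G_s$ is connected. This proves the second assertion.

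Now let $\lambda\neq0$ be an eigenvalue of $L(G)$. Let $(y,y')\in\ker(L(G_s)-\lambda I)$ and put $\beta=y_v-y'_1$. Then

$$(L(G)-\lambda I)y=-\beta e_v,\qquad (L(\overline P_s)-\lambda I)y'=\beta e_1.$$

Suppose that $\beta\ne0$. The first equation shows that all vectors in $\ker(L(G)-\lambda I)$ vanish at $v$. Hence $y_v=-\beta h$ for a number $h$ depending only on $G$, $v$ and $\lambda$. The second equation gives $y'_1=\beta h_s$, where $h_s=e_1^T(L(\overline P_s)-\lambda I)^{-1}e_1$. Therefore

$$1+h+h_s=0.\tag{8}$$

Let $\mu_j\in(0,4)$ be the nonzero Laplacian eigenvalues of the path, and let $\omega_j$ be the squared first entries of the corresponding unit eigenvectors. Then $\sum_j\omega_j=1-1/s$ and $\sum_j\omega_j\mu_j=1$, so

$$h_s=-\frac1{s\lambda}+\sum_j\frac{\omega_j}{s-\mu_j-\lambda}=\frac{1-1/\lambda}{s}+\frac{\lambda}{s^2}+O(s^{-3}).$$

Thus $h_s$ tends to zero and is nonzero for large $s$. Consequently, for large $s$, equation (8) fails for each of the finitely many values of $\lambda$. So $\beta=0$, which gives $y'=0$, $y_v=0$ and $L(G)y=\lambda y$. The reverse inclusion is immediate. ∎

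## References

[1] A. Rahmani, M. Ji, M. Mesbahi, and M. Egerstedt, "Controllability of multi-agent systems from a graph-theoretic perspective," *SIAM J. Control Optim.*, vol. 48, 2009.

[2] C. O. Aguilar and B. Gharesifard, "Graph controllability classes for the Laplacian leader-follower dynamics," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[3] C. O. Aguilar, "Strongly uncontrollable network topologies," arXiv:1911.06398, 2019.

[4] L. Ballotta et al., "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787, 2026.

[5] N. Linial and J. Radhakrishnan, "Essential covers of the cube by hyperplanes," *J. Combin. Theory Ser. A*, vol. 109, 2005.

[6] D. Saxton, "Essential positive covers of the cube," *J. Combin. Theory Ser. A*, vol. 120, 2013.

[7] H. Wu and N. Yang, "Proof of the weighted permanent conjecture," arXiv:2612.29378, 2026.

[8] P. Rowlinson, "The main eigenvalues of a graph: A survey," *Appl. Anal. Discrete Math.*, vol. 1, 2007.

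[9] S. Akbari, H. Kumar, B. Mohar, and S. Pragada, "The switching conjecture for main eigenvalues is asymptotically true," arXiv:2609.27046, 2026.

[10] R. Aharoni and N. Linial, "Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas," *J. Combin. Theory Ser. A*, vol. 43, 1986.

[11] T. Kővári, V. T. Sós, and P. Turán, "On a problem of K. Zarankiewicz," *Colloq. Math.*, vol. 3, 1954.

[12] J. H. Smith, "Some properties of the spectrum of a graph," in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.

[13] R. Grone, R. Merris, and V. S. Sunder, "The Laplacian spectrum of a graph," *SIAM J. Matrix Anal. Appl.*, vol. 11, 1990.

[14] C. L. Siegel, "The trace of totally positive and real algebraic integers," *Ann. of Math.*, vol. 46, 1945.

[15] R. Merris, "Degree maximal graphs are Laplacian integral," *Linear Algebra Appl.*, vol. 199, 1994.

[16] S.-P. Hsu, "Laplacian controllability of threshold graphs," arXiv:1711.10667, 2017.
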